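# From hazard rates to survival functions: sharp propagation of Wasserstein bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Approximations of nonparametric priors for time-to-event data can be assessed through Wasserstein distances between marginals, such as the masses that two completely random measures give to a set, or the values of two random hazard rates at a fixed time. We ask what an error $\epsilon$ of this kind implies for cumulative hazards and survival functions. If two completely random measures with bounded total mean are $\epsilon$-close on every set, their integrals of any $[0,1]$-valued function are $O(\epsilon^{4/7})$-close, and the exponent $4/7$ is optimal. For the Dykstra–Laud kernel on a bounded time interval, under the same bound on the mean, $\epsilon$-closeness of the hazard rates at all times guarantees an error $O(1/\log(1/\epsilon))$ for the survival functions. This is again optimal. The error improves to $O(\epsilon)$, with a universal constant, when both random measures are homogeneous with Lebesgue base measure. We also find the sharp form of the first two rates under a moment condition on the small jumps.

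**Keywords and phrases:** Bayesian nonparametrics, completely random measures, hazard rate mixtures, modulus of continuity, survival analysis, Wasserstein distance.

## 1. Introduction

Kernel mixtures of completely random measures (CRMs) are standard priors for hazard rates [9, 14, 13]. In computations the mixing CRM is usually replaced by a simpler one. Catalano, Lijoi and Prünster [6] proposed to measure the resulting error by the Wasserstein distance $\mathcal W$ between one-dimensional marginals, and introduced
$$d_{\mathcal W}(\tilde\mu_1,\tilde\mu_2)=\sup_A\mathcal W(\tilde\mu_1(A),\tilde\mu_2(A)).$$
They bound the distance between masses of sets, between hazard rates and between cumulative hazards, each by a separate computation with Lévy intensities. Only the bound for survival functions is deduced from another distance.

This leaves a basic question. *If an approximation is accurate on every set, or for the hazard rate at every time, how accurate is it for the survival function?* One might expect no loss. The cumulative hazard is the time integral of the hazard rate, and in Examples 3 and 5 of [6] the same relation holds between their Wasserstein distances. However, the optimal coupling changes with the set or the time, and this turns out to matter. We determine the worst-case error in three settings.

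1. For CRMs with bounded total mean, $d_{\mathcal W}\le\epsilon$ gives an error of order $\epsilon^{4/7}$ for every bounded kernel mixture. The exponent is attained by the survival function of the Dykstra–Laud model (Theorems 1 and 2).
2. In that model on $[0,1]$, with bounded total mean, an error $\epsilon$ in the hazard rates gives only the order $1/\log(1/\epsilon)$. Hazard rates can be exponentially close in $N$ at all times while the survival functions are $c/N$ apart (Theorem 4).
3. In that model, if both CRMs are homogeneous with Lebesgue base measure, only a universal constant is lost (Theorem 5).

The closest earlier results bound distances between laws by discrepancies between Lévy measures. See Mariucci and Reiß [16] for Lévy processes, [6, 7] for CRMs and vectors of CRMs, and Catalano and Lavenant [5] for a distance between laws of random measures that dominates the distance between their bounded Lipschitz integrals. Autran [1] obtains a sharp worst-case modulus of this type for infinitely divisible laws. Our hypotheses concern the marginal distances themselves, which can be far smaller than such discrepancies.

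Our question is also related to the quantitative Cramér–Wold theorem of Bobkov and Götze [4]. There all projections are assumed close, and the exponent deteriorates with the dimension. Logarithmic moduli for restricted sets of directions in finite dimension appear in [18]. Here the dimension is infinite and only indicator directions are given, so independence has to do the work. To our knowledge, the only bound previously available in the first setting is the elementary one of order $\epsilon^{1/2}$ recalled in Section 3.

Section 2 fixes notation. Section 3 treats linear functionals of CRMs and Section 4 treats hazard rate mixtures. The proofs are collected in Section 5.

## 2. Background and preliminaries

A CRM on a Polish space $\mathbb X$ is here a random measure $\tilde\mu(dy)=\int s\,\mathcal N(ds,dy)$ without fixed atoms, where $\mathcal N$ is a Poisson random measure on $\mathbb R^+\times\mathbb X$ whose mean measure $\nu$ is the Lévy intensity. We write $\tilde\mu(f)=\int f\,d\tilde\mu$. For two CRMs and $\sigma\in[0,1]$, put
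$$m_\sigma=\int s^\sigma(\nu_1+\nu_2)(ds,dy),\qquad m=m_1=\mathbb E\tilde\mu_1(\mathbb X)+\mathbb E\tilde\mu_2(\mathbb X).$$
The CRMs have finite mean if $m<\infty$, and then $d_{\mathcal W}\le m$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Any dependence on parameters is shown by a subscript.

Convolution on $\mathbb R$ is written as a product, and integrable functions are identified with measures. For a finite signed measure $\tau$, let $\|\tau\|$ be its total variation norm and $\hat\tau(\xi)=\int e^{i\xi x}\tau(dx)$. Let $\tau^{[a]}$ be its image under $x\mapsto ax$. Set
$$F_\tau(x)=\tau((-\infty,x]),\qquad \|\tau\|_{\mathcal W}=\int|F_\tau(x)|\,dx .$$
The Wasserstein distance of order one is $\mathcal W(P,Q)=\|P-Q\|_{\mathcal W}$. Since $F_{\tau\pi}=F_\tau\pi$, we have $\|\tau\pi\|_{\mathcal W}\le\|\tau\|_{\mathcal W}\|\pi\|$. By telescoping, for probability measures $P_j,Q_j,\pi$,
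$$\Big\|\Big(\prod_jP_j-\prod_jQ_j\Big)\pi\Big\|_{\mathcal W}\le\sum_j\|(P_j-Q_j)\pi\|_{\mathcal W}.\tag{1}$$

If $\rho$ is a measure on $(0,\infty)$ with $\int s\,\rho(ds)<\infty$, let $\Pi_\rho$ be the law with Fourier transform $\exp\int(e^{i\xi s}-1)\rho(ds)$. Thus $\tilde\mu(A)$ has law $\Pi_{\nu(\cdot\times A)}$. Given $\rho_1$ and $\rho_2$, let $D(u)=\rho_1((u,\infty))-\rho_2((u,\infty))$ for $u>0$, and $D(u)=0$ otherwise. Then
$$F_{\Pi_{\rho_2}-\Pi_{\rho_1}}=D\int_0^1\Pi_{(1-\theta)\rho_1+\theta\rho_2}\,d\theta .\tag{2}$$
This is the usual interpolation between infinitely divisible laws [12]. It follows on taking Fourier transforms, because $\int(e^{i\xi s}-1)(\rho_1-\rho_2)(ds)=i\xi\hat D(\xi)$ and $\hat\tau(\xi)=-i\xi\hat F_\tau(\xi)$.

## 3. Wasserstein bounds for linear functionals of CRMs

### 3.1. General result

Let $f:\mathbb X\to[0,1]$ be measurable. Rounding $f$ to multiples of $1/n$ and applying (1) to the level sets gives
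$$\mathcal W(\tilde\mu_1(f),\tilde\mu_2(f))\le m/n+n\,d_{\mathcal W},$$
and hence a bound of order $\sqrt{m\,d_{\mathcal W}}$. This ignores the information on unions of level sets. Using it leads to the exponent
$$\kappa(\sigma)=\frac{2+2\sigma}{3+4\sigma},$$
which decreases from $\kappa(0)=2/3$ to $\kappa(1)=4/7$.

**Theorem 1.** *Let $\tilde\mu_1,\tilde\mu_2$ be CRMs with finite mean and let $d=d_{\mathcal W}(\tilde\mu_1,\tilde\mu_2)$. For every measurable $f:\mathbb X\to[0,1]$,*
$$\mathcal W(\tilde\mu_1(f),\tilde\mu_2(f))\le C\,m^{3/7}d^{4/7}.$$
*More generally, for every $\sigma\in[0,1]$ with $m_\sigma<\infty$,*
$$\mathcal W(\tilde\mu_1(f),\tilde\mu_2(f))\le C\Big\{(md^2)^{1/3}+\big(m_\sigma m^{1+\sigma}\big)^{\frac1{3+4\sigma}}d^{\kappa(\sigma)}\Big\}.\tag{3}$$

None of these exponents can be improved, even for a fixed linear function $f$.

**Theorem 2.** *Let $\sigma\in[0,1]$, $\mathbb X=[0,1]$ and $f(y)=1-y$. For every sufficiently small $\epsilon>0$ there are CRMs with $m+m_\sigma\le C$ and $d_{\mathcal W}(\tilde\mu_1,\tilde\mu_2)\le\epsilon$ such that*
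$$\mathcal W(\tilde\mu_1(f),\tilde\mu_2(f))\ge\mathcal W\big(e^{-\tilde\mu_1(f)},e^{-\tilde\mu_2(f)}\big)\ge c\,\epsilon^{\kappa(\sigma)}.$$
*If $\sigma>0$, they can be chosen infinitely active.*

The value $4/7$ can be read off from the proof. At resolution $1/N$ the function $f$ has $N$ level sets, which we group into about $\sqrt N$ blocks. Within a block, the errors add up like the square root of the number of level sets. Across blocks they add up linearly. The total is $N^{3/4}d+1/N$.

**Remark 1.** For $\sigma=1$ the proof of Theorem 1 uses only independence and finite means. The first bound therefore also holds in the presence of fixed atoms. In particular it holds for weighted sums of independent nonnegative random variables, with $d$ the largest distance between corresponding subset sums, whatever the number of summands.

### 3.2. Examples

**Example 1.** Suppose that $m_\sigma\le K/(\sigma-\sigma_0)$ for all $\sigma\in(\sigma_0,1]$, where $\sigma_0\in[0,1)$. This holds for generalized gamma CRMs of index $\sigma_0$ with positive rate and finite base measure. With $\sigma_0=0$ it holds for beta CRMs, and for extended gamma CRMs with bounded scale function, again with finite base measure. Choosing $\sigma=\sigma_0+1/\log(1/d)$ in (3) gives, for small $d$,
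$$\mathcal W(\tilde\mu_1(f),\tilde\mu_2(f))\le C_{K,\sigma_0}\,d^{\kappa(\sigma_0)}\log^{1/3}(1/d).$$
We do not claim that this rate is optimal within these parametric families.

## 4. Hazard rate mixtures

Given a kernel $k\ge0$, let $K(t\mid y)=\int_0^tk(u\mid y)\,du$. The hazard rate, cumulative hazard and survival function induced by $\tilde\mu_i$ are
$$\tilde h_i(t)=\tilde\mu_i(k(t\mid\cdot)),\qquad\tilde H_i(t)=\tilde\mu_i(K(t\mid\cdot)),\qquad\tilde S_i(t)=e^{-\tilde H_i(t)}.$$
Since $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, we always have $\mathcal W(\tilde S_1(t),\tilde S_2(t))\le\mathcal W(\tilde H_1(t),\tilde H_2(t))$. It is therefore enough to prove upper bounds for $\tilde H$ and lower bounds for $\tilde S$.

### 4.1. Bounds from the mixing measures

Theorem 1 turns a single bound on $d_{\mathcal W}$ into bounds for all bounded kernels at once.

**Corollary 3.** *Let $\tilde\mu_1,\tilde\mu_2$ be CRMs with finite mean, mixed with the same kernel $k$, and let $d=d_{\mathcal W}(\tilde\mu_1,\tilde\mu_2)$. Whenever the supremum norms below are finite,*
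$$\mathcal W(\tilde h_1(t),\tilde h_2(t))\le C\|k(t\mid\cdot)\|_\infty\, m^{3/7}d^{4/7},\qquad \mathcal W(\tilde H_1(t),\tilde H_2(t))\le C\|K(t\mid\cdot)\|_\infty\, m^{3/7}d^{4/7}.$$

The Dykstra–Laud kernel $k(t\mid y)=\mathbb 1_{[0,t]}(y)$ has $K(1\mid y)=1-y$ on $[0,1]$. By Theorem 2, the exponent $4/7$ is thus optimal for cumulative hazards and for survival functions.

### 4.2. Bounds from the hazard rates

From now on $k$ is the Dykstra–Laud kernel, so that $\tilde h_i(t)=\tilde\mu_i([0,t])$. Define
$$d_h(t)=\sup_{u\le t}\mathcal W(\tilde h_1(u),\tilde h_2(u)).$$
Up to time 1 only the restrictions of the CRMs to $[0,1]$ matter. Adding a common gamma CRM on $(1,\infty)$ makes the survival functions proper and changes nothing below.

**Theorem 4.** *Let $\mathbb X=[0,1]$ and $\sigma\in(0,1]$.*

(a) *If $m+m_\sigma<\infty$ and $d_h(1)\le\epsilon$ with $\epsilon\in(0,1)$, then for every $t\le1$,*
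$$\mathcal W(\tilde H_1(t),\tilde H_2(t))\le C\Big(\frac{4m_\sigma}{\log(1/\epsilon)}\Big)^{1/\sigma}+(m+4)\,\epsilon^{1/4}.$$

(b) *For every sufficiently small $\epsilon>0$, depending on $\sigma$, there are infinitely active CRMs with $m+m_\sigma\le C$ and $d_h(1)\le\epsilon$ such that*
$$\mathcal W(\tilde S_1(1),\tilde S_2(1))\ge c_\sigma\,\{\log(1/\epsilon)\}^{-1/\sigma}.$$

In the examples of part (b), small early jumps blur the hazard rate and hide a later discrepancy. Once weighted by $1-y$, the same jumps fall on a lattice and no longer hide it. This requires jump sizes that depend on time, and the next result shows that no other mechanism produces a loss under stationarity.

**Theorem 5.** *Let $\nu_i(ds,dy)=\rho_i(ds)\,dy$ on $\mathbb R^+\times[0,\infty)$, with $\int s\,\rho_i(ds)<\infty$ for $i=1,2$. Then for every $t>0$,*
$$\mathcal W(\tilde H_1(t),\tilde H_2(t))\le C\,t\,d_h(t).$$

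The constant does not depend on $\rho_1$ or $\rho_2$, and the Lévy tails need not be ordered. The bound has the right order, since the left side equals $t\,d_h(t)/2$ for the gamma CRMs in Examples 3 and 5 of [6].

## 5. Proofs

### 5.1. Proof of Theorem 1

Let $\mathcal B_\lambda$ be the Banach space of real integrable functions whose Fourier transform vanishes outside $[-\lambda,\lambda]$. It is stable under convolution with finite signed measures. Bernstein's inequality [3, Ch. 11] states that $\|u'\|\le\lambda\|u\|$ for $u\in\mathcal B_\lambda$. Define
$$|\tau|_\lambda=\sup\|\tau u\|,\qquad[\tau]_\lambda=\sup\|\tau u\|_{\mathcal W},$$
where both suprema run over $u\in\mathcal B_\lambda$ with $\|u\|\le1$.

Suppose that $\|\tau\|_{\mathcal W}<\infty$ and $u\in\mathcal B_\lambda$. Then $F_\tau u\in\mathcal B_\lambda$ and $\tau u=(F_\tau u)'$. Hence
$$\|\tau\pi u\|_{\mathcal W}\le|\pi|_\lambda\|\tau u\|_{\mathcal W},\qquad|\tau|_\lambda\le\lambda[\tau]_\lambda\le\lambda\|\tau\|_{\mathcal W}.\tag{4}$$
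In particular $|\delta_x-\delta_y|_\lambda\le2\wedge\lambda|x-y|$. If also $\|\pi\|_{\mathcal W}<\infty$, then $[\tau\pi]_\lambda\le\lambda[\tau]_\lambda[\pi]_\lambda$.

Fix two Schwartz functions: a probability density $\phi\in\mathcal B_1$, and $v\in\mathcal B_2$ with $\hat v=1$ on $[-1,1]$. Put $\phi_\lambda(x)=\lambda\phi(\lambda x)$ and $v_\lambda(x)=\lambda v(\lambda x)$, so that $v_\lambda u=u$ for $u\in\mathcal B_\lambda$. For probability measures $P,Q$ with finite mean, the triangle inequality gives
$$\mathcal W(P,Q)\le\|(P-Q)\phi_\lambda\|_{\mathcal W}+C/\lambda.\tag{5}$$
For $0<a\le1$, scaling and the identity $\phi_{a\lambda}=v_\lambda\phi_{a\lambda}$ give
$$\|\tau^{[a]}\phi_\lambda\|_{\mathcal W}=a\|\tau\phi_{a\lambda}\|_{\mathcal W}\le\|\tau v_\lambda\|_{\mathcal W}.\tag{6}$$
For $a=0$ the left side vanishes, because $\tau$ has total mass zero.

The key lemma converts bounds on all subset sums into a bound on a derivative. It combines the random splitting used in decoupling [8] with Landau's classical way of estimating a first derivative from a function and its second derivative. It is in the spirit of Beurling's passage from small differences to regularity for semigroups [2].

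**Lemma 6.** *Let $P_j,Q_j$, for $j$ in a finite set $I$, be probability measures with finite mean. Suppose that $\mathcal W(\prod_{j\in J}P_j,\prod_{j\in J}Q_j)\le\epsilon$ for all $J\subset I$, and let $\lambda\epsilon\le1/8$. Put $\Delta_j=Q_j-P_j$ and $G_J(\theta)=\prod_{j\in J}(P_j+\theta\Delta_j)$. Then for all $J\subset I$, $\theta\in[0,1]$ and $u\in\mathcal B_\lambda$,*
$$[G_J'(\theta)]_\lambda\le4\epsilon,\qquad\sum_{i\in J}\|\Delta_iG_{J\setminus\{i\}}(\theta)\,u\|_{\mathcal W}\le8\epsilon\sqrt{2|J|}\,\|u\|.$$

*Proof.* Let $V_j$ be independent and uniform on $[0,1]$. Then $G_J(\theta)$ is the expectation of the product that uses $Q_j$ when $V_j\le\theta$ and $P_j$ otherwise. Changing $\theta$ to $\theta'$ switches one random subset of factors, all in the same direction. Therefore
$$\|G_J(\theta)-G_J(\theta')\|_{\mathcal W}\le\epsilon,\qquad\theta,\theta'\in[0,1].$$

We prove the first bound by induction on $|J|$, the empty set being trivial. Let $B$ be a uniformly distributed subset of $J$. An ordered pair $i\ne j$ satisfies $i\in B$ and $j\notin B$ with probability $1/4$, so
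$$G_J''=\sum_{i\ne j}\Delta_i\Delta_jG_{J\setminus\{i,j\}}=4\,\mathbb E\big(G_B'\,G_{J\setminus B}'\big).$$
The terms with $B=\emptyset$ or $B=J$ vanish. The others involve only proper subsets of $J$. Hence $[G_J'']_\lambda\le4\lambda(4\epsilon)^2\le8\epsilon$ on $[0,1]$. Choose $h=\pm1/2$ with $\theta+h\in[0,1]$. Taylor's formula gives
$$[G_J'(\theta)]_\lambda\le\frac{\epsilon}{|h|}+\frac{|h|}2\,8\epsilon=4\epsilon .$$

For the second bound, take any signs and let $B$ be the set of indices with a plus sign. Then
$$\sum_{i\in J}\pm\Delta_iG_{J\setminus\{i\}}=G_B'G_{J\setminus B}-G_{J\setminus B}'G_B,$$
and the right side has $[\,\cdot\,]_\lambda\le8\epsilon$. For real $b_i$ and independent symmetric signs, the Cauchy–Schwarz and Khintchine inequalities [17] give $\sum|b_i|\le\sqrt{2|J|}\,\mathbb E|\sum\pm b_i|$. Apply this pointwise to the distribution functions of $\Delta_iG_{J\setminus\{i\}}u$ and integrate. ∎

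We now prove (3). The first bound of the theorem is then the case $\sigma=1$, because $d\le m$. Assume $m>0$. It suffices to prove (3) with $d$ replaced by an arbitrary $\epsilon\in(0,m]$ such that $d\le\epsilon$. Set
$$\eta=16\max\Big\{(m\epsilon^2)^{1/3},\ \big(m_\sigma m^{1+\sigma}\epsilon^{2+2\sigma}\big)^{\frac1{3+4\sigma}}\Big\}.$$
We must show that the distance is at most $C\eta$. This is trivial if $\eta\ge m$. Otherwise let
$$\lambda=1/\eta,\qquad n=\lceil m/\eta\rceil,\qquad r=\big\lceil(m_\sigma\lambda^\sigma)^{1/(1+\sigma)}\big\rceil,$$
and note that $2\lambda\epsilon\le1/8$.

*Step 1: blocks.* For $j=0,\dots,n$, let $A_j=\{\lfloor nf\rfloor=j\}$ and $a_j=j/n$. Let $P_j$ and $Q_j$ be the laws of $\tilde\mu_1(A_j)$ and $\tilde\mu_2(A_j)$. They satisfy the hypothesis of Lemma 6. Replacing $f$ by $\sum_ja_j\mathbb 1_{A_j}$ changes the distance by at most $m/n\le\eta$.

Put $w_j=\int_{\mathbb R^+\times A_j}s^\sigma\,d(\nu_1+\nu_2)$. Group the indices according to the pair
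$$\big(\lfloor ra_j\rfloor,\ \lfloor r(w_0+\dots+w_j)/m_\sigma\rfloor\big).$$
Both entries are nondecreasing in $j$ and lie in $\{0,\dots,r\}$. There are thus at most $2r+1$ groups, each made of consecutive integers. Split off the first index of each group as a singleton. This yields at most $4r+2$ blocks $J$. Each block is a singleton or satisfies
$$|a_i-a_j|\le1/r\quad(i,j\in J),\qquad\sum_{j\in J}w_j\le m_\sigma/r.\tag{7}$$

*Step 2: one block.* Write $R_j=P_j+\theta\Delta_j$. Then
$$T_J:=\prod_{j\in J}Q_j^{[a_j]}-\prod_{j\in J}P_j^{[a_j]}=\int_0^1\sum_{i\in J}\Delta_i^{[a_i]}\prod_{j\in J\setminus\{i\}}R_j^{[a_j]}\,d\theta .$$
In the $i$-th term, write $R_j^{[a_j]}=R_j^{[a_i]}+\Gamma_{ij}$. The function $x\mapsto2\wedge x$ is subadditive and at most $2x^\sigma$ for $x>0$. By (4), (7) and Campbell's formula,
$$|\Gamma_{ij}|_\lambda\le\int(2\wedge\lambda x/r)\,(P_j+Q_j)(dx)\le\gamma_j:=2(\lambda/r)^\sigma w_j .$$
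The choice of $r$ gives $\sum_{j\in J}\gamma_j\le2$. For a singleton there is no $\Gamma_{ij}$, and we put $\gamma_j=0$.

Expand the product according to the set $L$ of indices at which $\Gamma_{ij}$ is chosen. The remaining factors are all dilated by the same number $a_i$. Hence (4) and (6) yield
$$\|T_J\phi_\lambda\|_{\mathcal W}\le\int_0^1\sum_{L\subset J}\Big(\prod_{j\in L}\gamma_j\Big)\sum_{i\in J\setminus L}\big\|\Delta_iG_{(J\setminus L)\setminus\{i\}}(\theta)\,v_\lambda\big\|_{\mathcal W}\,d\theta .$$
By Lemma 6 with $2\lambda$ in place of $\lambda$, the inner sum is at most $C\epsilon\sqrt{|J|}$. Since $\prod_{j\in J}(1+\gamma_j)\le e^2$, we obtain $\|T_J\phi_\lambda\|_{\mathcal W}\le C\epsilon\sqrt{|J|}$.

*Step 3: summation.* By (1), (5) and the Cauchy–Schwarz inequality,
$$\mathcal W(\tilde\mu_1(f),\tilde\mu_2(f))\le C\eta+C\epsilon\sqrt{rn}\le C\eta+C\epsilon\sqrt{m/\eta}\,\Big\{1+(m_\sigma\eta^{-\sigma})^{\frac1{2+2\sigma}}\Big\}.$$
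The right side is at most $C\eta$, because $m\epsilon^2\le\eta^3$ and $m_\sigma m^{1+\sigma}\epsilon^{2+2\sigma}\le\eta^{3+4\sigma}$. ∎

### 5.2. Proof of Theorem 2

One construction serves for both Theorem 2 and Theorem 4(b). We use the coordinate $x=1-y\in[0,1]$, so that $f=x$. We write $|A|$ for Lebesgue measure and put $I=[1/4,1/2]$.

Let $N=32p$ with $p\in\mathbb N$. Let $\chi$ be the convolution of two uniform densities on $[0,1]$ and $p$ uniform densities on $[0,1/p]$, a standard type of cutoff [11, §1.3]. It is supported on $[0,3]$, with $\int\chi=1$, $0\le\chi\le1$ and $|\chi'|\le1$.

We have $\hat\chi(\xi)=g(\xi)^2g(\xi/p)^p$ with $g(\xi)=(e^{i\xi}-1)/(i\xi)$. Since $|g(\xi)|\le1\wedge2/|\xi|$ and $|g'(\xi)|\le C/(1+|\xi|)$,
$$\psi(\xi):=|\hat\chi(\xi)|+|\hat\chi'(\xi)|\le\frac C{1+\xi^2}\Big(1\wedge\frac{2p}{|\xi|}\Big)^{p-1}.\tag{8}$$

Put $D_x(s)=N^{-1}\chi(s)\sin(Nxs)$. For $M\in\mathbb N$ and $\Lambda>0$, define
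$$\begin{aligned}
\nu_0(ds,dx)&=\frac\Lambda M\sum_{j=1}^M\delta_{2\pi j/(Nx)}(ds)\,\mathbb 1_{[1/4,1]}(x)\,dx,\\
\nu_1(ds,dx)&=\nu_0(ds,dx)+\mathbb 1_{(0,3)}(s)\,\mathbb 1_I(x)\,ds\,dx,\\
\nu_2(ds,dx)&=\nu_1(ds,dx)+D_x'(s)\,\mathbb 1_I(x)\,ds\,dx .
\end{aligned}$$
For $x\in I$ we have $|D_x'|\le1/2+1/N<1$. Thus $\nu_1$ and $\nu_2$ are Lévy intensities, and both dominate $\nu_0$. For all $\sigma\in[0,1]$,
$$m_\sigma\le C+2\Lambda(8\pi M/N)^\sigma.\tag{9}$$

**Lemma 7.** *Suppose that $\Lambda M/N\le K$, and let $\tilde\mu_i$ have intensity $\nu_i$. There is an absolute constant $C_0$ such that, for every Borel set $A$,*
$$\mathcal W(\tilde\mu_1(A),\tilde\mu_2(A))\le C_K\Big\{N^{-3/2}|A\cap I|^{1/2}\,e^{-\frac\Lambda2\left(|A\cap[1/4,1]|-C_0/M\right)}+2^{-p}\Big\}.\tag{10}$$
*Moreover, if $N$ exceeds an absolute constant,*
$$\mathcal W\big(e^{-\tilde\mu_1(f)},e^{-\tilde\mu_2(f)}\big)\ge c_K/N.\tag{11}$$

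*Proof.* The Lévy tails of $\tilde\mu_1(A)$ and $\tilde\mu_2(A)$ differ by $D_A=\int_{A\cap I}D_x\,dx$. Every interpolating law in (2) has $\Pi=\Pi_{\nu_0(\cdot\times A)}$ as a convolution factor. The distance is therefore at most $\|D_A\Pi\|$.

The Cauchy–Schwarz inequality and Plancherel's theorem give $\|u\|\le C(\|\hat u\|_2+\|\hat u'\|_2)$. Also $|\hat\Pi'|\le|\hat\Pi|\int s\,d\nu_0\le8\pi K|\hat\Pi|$. Hence
$$\|D_A\Pi\|\le C_K\|\Phi\hat\Pi\|_2,\qquad\Phi(\xi)=\frac1N\int_{A\cap I}\{\psi(\xi+Nx)+\psi(\xi-Nx)\}\,dx .$$
After the substitution $x\mapsto Nx$, Young's inequality gives
$$\|\Phi\|_2\le2N^{-2}\|\psi\|\,(N|A\cap I|)^{1/2}\le CN^{-3/2}|A\cap I|^{1/2}.$$
Outside $\Xi=\{N/8\le|\xi|\le N\}$ we have $|\xi\pm Nx|\ge4p$ for $x\in I$. By (8) and Minkowski's inequality, $\|\Phi\mathbb 1_{\Xi^c}\|_2\le C2^{-p}$.

Now let $\xi\in\Xi$ and put $\vartheta(x)=2\pi|\xi|/(Nx)$. Then
$$-\log|\hat\Pi(\xi)|=\Lambda\int_{A\cap[1/4,1]}\Big(1-\frac1M\sum_{j=1}^M\cos j\vartheta(x)\Big)dx .$$
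The integrand is nonnegative. It is at least $1/2$ whenever $|\sin(\vartheta/2)|\ge2/M$, because $|\sum_j\cos j\vartheta|\le1/|\sin(\vartheta/2)|$. On $[1/4,1]$ the function $\vartheta$ is monotone, takes values in $[\pi/4,8\pi]$ and satisfies $|\vartheta'|\ge\pi/4$. So the exceptional values of $x$ form a set of measure at most $C_0/M$. This proves (10).

For (11), let $z=1-iN$ and $\mathcal L_j=\mathbb Ee^{-z\tilde\mu_j(f)}=\exp\int(e^{-zxs}-1)\,d\nu_j$. On the support of $\nu_0$ we have $e^{iNxs}=1$, while $\nu_1-\nu_0$ has total mass $3/4$. Hence
$$|\mathcal L_1|\ge\exp\Big(-\int s\,d\nu_0-\frac32\Big)\ge c_K.$$
Integration by parts gives $\mathcal L_2=\mathcal L_1e^\zeta$, where
$$\zeta=z\int_Ix\int e^{-zxs}D_x(s)\,ds\,dx=\frac z{2iN}\int_Ix\int e^{-xs}\chi(s)\big(e^{2iNxs}-1\big)\,ds\,dx .$$
A second integration by parts shows that the oscillating term is $O(1/N)$. Therefore
$$\zeta=\frac12\int_Ix\int e^{-xs}\chi(s)\,ds\,dx+O(1/N).$$
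The main term is at least $3e^{-3/2}/64$. Thus $|\mathcal L_1-\mathcal L_2|\ge c_K$ for large $N$. The map $u\mapsto u^z$ is $|z|$-Lipschitz on $(0,1]$, and (11) follows. ∎

To prove Theorem 2, take $\Lambda=M=\lceil N^{\sigma/(1+\sigma)}\rceil$. Then $\Lambda M/N\le4$, and $m+m_\sigma\le C$ by (9). Since $\sqrt a\,e^{-Ma/2}\le M^{-1/2}$ for all $a\ge0$, inequality (10) gives
$$d_{\mathcal W}(\tilde\mu_1,\tilde\mu_2)\le CN^{-3/2}M^{-1/2}+C2^{-p}\le CN^{-1/\kappa(\sigma)}.$$
Choose the least $N\in32\mathbb N$ for which the right side is at most $\epsilon$, and apply (11).

If $\sigma>0$, add to each $\tilde\mu_i$ an independent gamma CRM with intensity $\sigma N^{-2}s^{-1}e^{-s}\,ds\,dx$. This makes both CRMs infinitely active and does not increase any set-wise distance. It keeps $m+m_\sigma$ bounded, and it changes the left side of (11) by at most $2N^{-2}$. ∎

### 5.3. Proof of Theorem 4

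Part (a) is a deconvolution argument, and its logarithmic rate is of the kind familiar from supersmooth deconvolution [10]. Put $q_\rho(\lambda)=\int(1\wedge\lambda^2s^2)\,\rho(ds)$.

**Lemma 8.** *For $u\in\mathcal B_\lambda$, one has $\|u\|\le e^{2q_\rho(\lambda)}\|\Pi_\rho u\|$.*

*Proof.* On $\mathcal B_\lambda$ consider the operator
$$Lu=\int\{u(\cdot-s)-u+s\,\mathbb 1_{\{\lambda s\le1\}}u'\}\,\rho(ds).$$
By Taylor's formula and Bernstein's inequality, its norm is at most $2q_\rho(\lambda)$. Comparing Fourier transforms shows that $e^Lu$ is a translate of $\Pi_\rho u$. Now write $u=e^{-L}e^Lu$. ∎

*Part (a).* Let $P_{s,t}$ and $Q_{s,t}$ be the laws of $\tilde\mu_1((s,t])$ and $\tilde\mu_2((s,t])$. The identity
$$P_{0,s}(P_{s,t}-Q_{s,t})=(P_{0,t}-Q_{0,t})-(P_{0,s}-Q_{0,s})Q_{s,t}$$
shows that its left side has $\|\cdot\|_{\mathcal W}\le2\epsilon$.

Assume $m_\sigma>0$ and choose $\lambda$ with $4m_\sigma\lambda^\sigma=\log(1/\epsilon)$. The Lévy measure $\rho$ of $P_{0,s}$ satisfies $q_\rho(\lambda)\le m_\sigma\lambda^\sigma$, so $e^{2q_\rho(\lambda)}\le\epsilon^{-1/2}$. Apply Lemma 8 to $F_{P_{s,t}-Q_{s,t}}\phi_{a\lambda}$ and use the equality in (6). This gives
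$$\|(P_{s,t}-Q_{s,t})^{[a]}\phi_\lambda\|_{\mathcal W}\le2\epsilon^{1/2},\qquad0\le a\le1 .$$
Replace $K(t\mid y)=(t-y)^+$ by a step function on $n$ equal intervals, at a cost of at most $m/n$. By (1) and (5),
$$\mathcal W(\tilde H_1(t),\tilde H_2(t))\le m/n+C/\lambda+2n\epsilon^{1/2}.$$
Take $n=\lceil\epsilon^{-1/4}\rceil$.

*Part (b).* Use the construction of Section 5.2 with $M=\lceil4C_0\rceil$ and $\Lambda=N^\sigma$. Then $\Lambda M/N\le M$, and $m+m_\sigma\le C$ by (9).

In the coordinate $x$, the hazard rate $\tilde h_i(t)$ is the mass of $A=[1-t,1]$. For $t\le1/2$ the two laws coincide. For $t>1/2$ we have $|A\cap[1/4,1]|\ge1/2$, so (10) gives
$$d_h(1)\le C\big(e^{-N^\sigma/8}+2^{-N/32}\big)\le Ce^{-N^\sigma/50}.$$
The least $N\in32\mathbb N$ for which this is at most $\epsilon$ satisfies $N\le C_\sigma\{\log(1/\epsilon)\}^{1/\sigma}$. The claim follows from (11). Infinite activity is obtained as in Section 5.2. ∎

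### 5.4. Proof of Theorem 5

Rescaling time replaces $\rho_i$ by $t\rho_i$, so we may assume $t=1$. Let $\epsilon>0$ satisfy $d_h(1)\le\epsilon$. Write $q=q_{\rho_1}$, and let $D$ be the difference of the tails of $\rho_1$ and $\rho_2$.

The Lévy measure of $\tilde H_i(1)$ is $\bar\rho_i=\int_0^1\rho_i^{[x]}\,dx$. The corresponding difference of tails is $\bar D=\int_0^1D(\cdot/x)\,dx$.

*Step 1: the size of $\bar D$ at low frequencies.* We claim that
$$\|\bar Du\|\le C\epsilon\{1+q(\lambda)\}\|u\|,\qquad u\in\mathcal B_\lambda,\quad\lambda\le\frac1{8\epsilon}.\tag{12}$$
Fix $t\in(0,1]$. Apply Lemma 6 at $\theta=0$ to $n$ copies of $P=\Pi_{t\rho_1/n}$ and $Q=\Pi_{t\rho_2/n}$. By (2), the distribution function of $G'(0)=n(Q-P)P^{n-1}$ is
$$tD\int_0^1\Pi_{t\rho_1+\theta t(\rho_2-\rho_1)/n}\,d\theta .$$
As $n\to\infty$, the probability measure defined by the integral converges weakly to $\Pi_{t\rho_1}$. Its convolution with $D\in L^1$ therefore converges in $L^1$. We conclude that $t\|D\Pi_{t\rho_1}u\|\le4\epsilon\|u\|$.

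Take $t=1/(1+q(\lambda))$ and apply Lemma 8 to $Du$. This proves (12) with $D$ in place of $\bar D$. For $0<x\le1$, the convolution of $D(\cdot/x)$ with $u$ has norm $x\|Du^{[1/x]}\|$, and $u^{[1/x]}\in\mathcal B_{x\lambda}\subset\mathcal B_\lambda$. Integrating over $x$ gives (12).

*Step 2: smoothness of the cumulative hazard.* The measure $R=\Pi_{\bar\rho_1/8}$ is the law of $\sum_ls_lV_l$. Here $(s_l)$ is a Poisson process with intensity $\rho_1/8$, and the $V_l$ are independent and uniform on $[0,1]$.

Given $(s_l)$ with $\Sigma=\sum s_l^2>0$, this sum has a log-concave density with variance $\Sigma/12$. Such a density is bounded by $\sqrt{12/\Sigma}$ [15, Lemma 5.5]. Being unimodal, it has variation at most twice this bound. Hence
$$\|R(\delta_0-\delta_w)\|\le\mathbb E\big(2\wedge7|w|\Sigma^{-1/2}\big).$$
The variable $Y=\sum_l(1\wedge\lambda^2s_l^2)$ is at most $\lambda^2\Sigma$. It has mean $q(\lambda)/8$ and variance at most $q(\lambda)/8$. When $q(\lambda)>0$, Chebyshev's inequality gives $\mathbb P(Y<q(\lambda)/16)\le32/q(\lambda)$. Together with the trivial bound $2$, this yields
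$$\|R(\delta_0-\delta_w)\|\le C(1+\lambda|w|)\{1+q(\lambda)\}^{-1/2}.$$
Integrating against $v_\lambda(w)\,dw$ gives $\|R(\delta_0-v_\lambda)\|\le C\{1+q(\lambda)\}^{-1/2}$.

Let $\Pi=R^4=\Pi_{\bar\rho_1/2}$ and $\omega_\lambda=\delta_0-(\delta_0-v_\lambda)^4$. Then $\omega_\lambda\in\mathcal B_{2\lambda}$, $\|\omega_\lambda\|\le C$, and
$$\|\Pi-\Pi\omega_\lambda\|\le C\{1+q(\lambda)\}^{-2}.\tag{13}$$

*Step 3: summation over scales.* The function $q$ is continuous and nondecreasing, with $q(0)=0$ and $q(2\lambda)\le4q(\lambda)$. Put $\lambda_*=1/(16\epsilon)$, and let $L\ge1$ be the least integer with $q(\lambda_*)\le2^L$. Choose $\lambda_1<\dots<\lambda_L=\lambda_*$ with $q(\lambda_l)=2^l$ for $l<L$.

Set $u_0=0$ and $u_l=\Pi\omega_{\lambda_l}$. Then $u_l-u_{l-1}\in\mathcal B_{2\lambda_l}$. By (13) for $l\ge2$, and trivially for $l=1$, its norm is at most $C4^{-l}$. Since $q(2\lambda_l)\le2^{l+2}$, inequality (12) gives
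$$\|\bar Du_L\|\le C\epsilon\sum_{l=1}^L2^l4^{-l}\le C\epsilon .$$
As $\omega_{\lambda_*}\phi_{\lambda_*}=\phi_{\lambda_*}$, it follows that $\|\bar D\,\Pi_{\bar\rho_1/2}\,\phi_{\lambda_*}\|\le C\epsilon$. By symmetry, the same holds with $\bar\rho_2$.

Finally, apply (2) to $\bar\rho_1$ and $\bar\rho_2$. Each interpolating law has $\Pi_{\bar\rho_1/2}$ or $\Pi_{\bar\rho_2/2}$ as a convolution factor. Together with (5), this gives
$$\mathcal W(\tilde H_1(1),\tilde H_2(1))\le C\epsilon+C/\lambda_*\le C\epsilon .\qquad∎$$
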